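# A Short Martingale Proof of the Limit Theorems for Time-in-Range Analyses of Incomplete Functional Data

Claude

*Autonomous unpublished manuscript*

**Summary.** Time in range (TIR) is a standard endpoint in continuous glucose monitoring (CGM). For hospital studies, where discharge cuts trajectories short, Yu, Umpierrez and Peng (2024) proposed a weighted estimator of mean TIR and stated its Gaussian limit theory. This note gives a short proof of their two theorems. With the true weights, each subject's residual is a bounded martingale between sensor readings, so Doob's inequality yields tightness. The error from estimating the weights reduces, by compactness, to finitely many laws of large numbers. No entropy bound, Donsker preservation theorem, U-process result or functional delta method is needed.

**Key words:** Continuous glucose monitoring; Inverse probability weighting; Martingale; Missing data; Weak convergence.

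## 1. Introduction

TIR is the fraction of a monitoring window that a patient's glucose spends in a target range. In hospitals it is often not observed, because readings are lost intermittently and monitoring ends at discharge. Yu et al. (2024) estimate the in-range probability at each time by inverse probability weighting and then average over time. Their Theorem 1 gives uniform consistency and weak convergence of the estimated curve. Their Theorem 2 gives consistency and asymptotic normality of its average.

A proof faces two difficulties. The weighted process must be shown to be tight, although the probability of still being monitored, given a growing history, need not be smooth or monotone in time. In addition, the weights are estimated from the subjects to whom they are applied.

Yu et al. (2024) place their proofs in a Web Appendix, and their later paper (Yu et al., 2026) refers back to that work. We know of no other proof. That appendix was not available to us, so our comparison is with the established methods for such problems. The usual method puts the functions with estimated weights inside a Donsker class or bounds their entropy (van der Vaart and Wellner, 2007, Theorems 2.1 and 2.2). For curves missing completely at random, Ofner et al. (2025) use the central limit theorem of Hahn (1978), which requires Hölder-type moment bounds that are not assumed here.

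In this work both difficulties are handled directly, by combining two known ideas. The first is that an inverse survival weight is a martingale. This underlies the identities of Robins and Rotnitzky (1992) and is standard in credit risk (Bielecki and Rutkowski, 2002, Chapter 5). Glucose is constant between readings, so the whole weighted residual inherits the property there. The second is to replace a weakly convergent nuisance error by finitely many fixed functions, as in van der Vaart and Wellner (2007, proof of Theorem 2.3). We do this after linearizing, when only a law of large numbers remains to be checked.

Section 2 describes the estimator, Section 3 states the theorems, and Section 4 contains remarks. The proofs are in Appendix A. Appendix B shows that two conventions left implicit in the original statements cannot be dropped.

## 2. The Estimation Method

### 2.1 Data and notation

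Readings are scheduled at times $0=t_1<\dots<t_K=\tau$. We call the $K$ sets $[t_1,t_2),\dots,[t_{K-1},t_K),\{\tau\}$ *cells*. The glucose trajectory $Y(t)$ and the indicator $\delta^*(t)$ that the device supplies a reading are constant on each cell. Monitoring ends at time $C$, so $Y(t)$ is seen when $\delta(t)=\delta^*(t)I(t\le C)$ equals one.

Let $Z(\cdot)$ be the covariate path, and let $\mathcal H(t)$ be the history before $t$, an increasing family of $\sigma$-fields. The observations $O_1,\dots,O_n$ are independent copies of $O=(\delta,C,\delta Y,Z)$.

We write $\|\cdot\|$ for the supremum norm and $\operatorname{osc}_A f=\sup_{s,t\in A}|f(t)-f(s)|$. Weak convergence of processes means convergence in the supremum norm to a tight limit. As usual, processes are jointly measurable and probability spaces are complete, so suprema over time intervals are measurable. Outer probability is understood where needed.

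### 2.2 Estimation of mean TIR

For a target range $G$, put $p_G(t)=\Pr\{Y(t)\in G\}$. The mean TIR is $\mu_W=\tau^{-1}\int_0^\tau p_G(t)\,dt$. The follow-up time obeys a model

$$
\pi(t):=\Pr\{t\le C\mid\mathcal H(t)\}=\Psi_{\theta_0}(Z,t),
$$

where $\Psi_\theta(z,t)$ depends on the path $z$ up to time $t$, and $\theta$ may be infinite dimensional. Given an estimator $\hat\theta$, set $\hat\pi_i(t)=\Psi_{\hat\theta}(Z_i,t)$. The estimators of Yu et al. (2024) are

$$
\hat p_G(t)=\frac{\sum_i\delta_i(t)I\{Y_i(t)\in G\}/\hat\pi_i(t)}{\sum_i\delta_i(t)/\hat\pi_i(t)},
\qquad
\hat\mu_W=\frac1\tau\int_0^\tau\hat p_G(t)\,dt .
$$

They make two assumptions on the missing data.

**(M1)** $\delta^*(t)\perp (C,Y(t))$.

**(M2)** $C\perp Y(t)\mid\mathcal H(t)$.

In deriving the estimator, they use these as $\delta^*(t)\perp Y(t)$ together with

$$
E\{B\,I(t\le C)\mid\mathcal H(t)\}=E\{B\mid\mathcal H(t)\}\,\pi(t)
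\tag{1}
$$

for $B=\delta^*(t)$ and $B=\delta^*(t)I\{Y(t)\in G\}$. We adopt the same meaning throughout. In particular, (1) follows from (M2) when the independence in (M1) is from $C$, $Y(t)$ and the history jointly.

Let $\mathcal F(t)$ be generated by $\mathcal H(t)$ and these two variables $B$. Every function of the two variables is a linear combination of them and a constant. Hence (1) says that

$$
\Pr\{t\le C\mid\mathcal F(t)\}=\pi(t).
\tag{2}
$$

*Remark 1.* A statement uniform in $t$ needs some convention on the paths of the survival model. We use only the following.

**(P)** Each curve $t\mapsto\Psi_\theta(z,t)$ has one-sided limits on $[0,\tau]$.

Every survival function has this property, including those of the Cox model and its Breslow fit. So does every curve of bounded variation, such as a nonmonotone additive hazards fit. Yu et al. (2024) do not list (P), but Theorem 1 is false if it is simply omitted (Appendix B). Theorem 2 does not need it.

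## 3. Asymptotic Theory

Let $\mathcal Z(M)$ be the set of covariate paths of bounded variation on $[0,\tau]$ with supremum norm less than $M$. On $\mathcal Z(M)\times[0,\tau]$ define

$$
\Delta_n=n^{1/2}(\Psi_{\hat\theta}-\Psi_{\theta_0}).
$$

The regularity conditions are those of Yu et al. (2024).

**(C1)** For some $M$, all covariate paths lie in $\mathcal Z(M)$.

**(C2)** (i) $\inf_t E\delta(t)>0$. (ii) $\inf_t\pi(t)>\nu$ for a constant $\nu>0$.

**(C3)** $\|\Delta_n-n^{-1/2}\sum_i\xi_i\|\to_p0$, where $\xi_i(z,t)=\xi(z,t,O_i)$ and the functions $\xi(z,t,\cdot)$ have mean zero and form a Donsker class.

We use only the definition of a Donsker class: each $\xi_i$ is bounded in $(z,t)$, and $n^{-1/2}\sum_i\xi_i$ converges weakly to a Gaussian process.

Define

$$
r(t)=\delta(t)\,[I\{Y(t)\in G\}-p_G(t)],\qquad X(t)=\frac{r(t)}{\pi(t)},\qquad d(t)=E\delta^*(t).
$$

For a fixed bounded function $h(z,t)$, let

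$$
(Lh)(t)=E\left\{\frac{r(t)\,h(Z,t)}{\pi(t)^2}\right\}.
$$

The influence function is

$$
\phi_i(t)=\frac{X_i(t)-(L\xi_i)(t)}{d(t)},
\tag{3}
$$

where $O_i$ is held fixed when $L$ is applied to $\xi_i$.

**Theorem 1.** *Assume (C1)–(C3), with the path convention (P). Then $\|\hat p_G-p_G\|\to_p0$ and*

$$
\Big\|n^{1/2}(\hat p_G-p_G)-n^{-1/2}\sum_i\phi_i\Big\|\to_p0 .
\tag{4}
$$

*Moreover, $n^{1/2}(\hat p_G-p_G)$ converges weakly to a centered Gaussian process with covariance $E\{\phi_1(s)\phi_1(t)\}$.*

**Theorem 2.** *Assume (C1)–(C3). Then $\hat\mu_W\to_p\mu_W$ and $n^{1/2}(\hat\mu_W-\mu_W)\to_d N(0,\sigma_W^2)$, where*

$$
\sigma_W^2=E\left[\Big\{\tau^{-1}\int_0^\tau\phi_1(t)\,dt\Big\}^2\right].
$$

By the central limit theorem, a centered, square integrable influence function is almost surely unique at each $t$. Thus (3) agrees with any other valid expression for it.

## 4. Remarks

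The proof uses nothing about $\mathcal Z(M)$ except that it contains the covariate paths. It is therefore enough to verify (C3) on any set containing them, for example one with a common bound on total variation.

The follow-up time $C$ may have atoms, and no hazard function need exist. Neither the true nor the fitted weights need be monotone. The fitted curves are not required to lie in a class of controlled entropy.

## Appendix A. Proofs of Theorems 1 and 2

Besides the classical limit theorems and basic properties of weak convergence, we use two textbook facts.

*Doob's inequality.* A martingale $M_1,\dots,M_k$ satisfies $\Pr(\max_j|M_j|>\epsilon)\le\epsilon^{-4}EM_k^4$.

*The partition criterion* (van der Vaart, 1998, Theorem 18.14). Say that processes $U_n$ with bounded paths have *small oscillations* if, for every $\epsilon>0$, there is a partition of $[0,\tau]$ into finitely many sets $A$ with

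$$
\limsup_n\Pr\big(\max_A\operatorname{osc}_AU_n>\epsilon\big)\le\epsilon .
$$

Small oscillations and convergence of the finite-dimensional distributions together imply weak convergence.

### A.1 Two lemmas

**Lemma 1.** *The process $X$ has mean zero and is a martingale on each cell. Under (P), the processes $S_n=n^{-1/2}\sum_iX_i$ have small oscillations.*

*Proof.* On a given cell, $X(t)=V\,I(t\le C)/\pi(t)$, where

$$
V=\delta^*(t)\,[I\{Y(t)\in G\}-p_G(t)]
$$

does not depend on $t$. By (M1), $EV=0$.

Take $s_1<\dots<s_k\le t$ in the cell and a bounded Borel function $g$. If $X(t)\ne0$, then $C\ge t$, and so $X(s_j)=V/\pi(s_j)$ for all $j$. These ratios are $\mathcal F(t)$-measurable. Hence (2) gives

$$
E\big[X(t)\,g\{X(s_1),\dots,X(s_k)\}\big]
=E\big[V\,g\{V/\pi(s_1),\dots,V/\pi(s_k)\}\big].
$$

The right side is the same for all $t\ge s_k$ in the cell, which is the martingale property. Taking $g=1$ gives $EX(t)=0$.

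Put $b=1/\nu$, so that $|X|\le b$, and let $v(t)=EX(t)^2$. For $s<t$ in one cell,

$$
E\{X(t)-X(s)\}^2=v(t)-v(s),
$$

so $v$ is nondecreasing there. Fix an integer $m\ge1$ and cut each cell according to the value of $\lfloor m\,v(t)/b^2\rfloor$. This gives at most $K(m+1)$ intervals $A$, some possibly single points. For $s<t$ in the same $A$, expanding the fourth power gives

$$
E\{S_n(t)-S_n(s)\}^4\le b^4\left(\frac3{m^2}+\frac{16}n\right).
$$

As a sum of independent martingales, $S_n$ is a martingale on $A$. Apply Doob's inequality to its increments from the first point of a finite set $F\subset A$:

$$
\Pr(\operatorname{osc}_FS_n>2\epsilon)\le\frac{b^4}{\epsilon^4}\left(\frac3{m^2}+\frac{16}n\right).
\tag{A1}
$$

By monotone convergence, (A1) also holds for countable $F\subset A$.

It remains to pass from countable sets to intervals. By (P), a path of $X$ has only finitely many jumps larger than $1/k$. By Fatou's lemma, only finitely many times carry such a jump with probability above $1/k$. So the set $Q$, consisting of the rationals and the times at which $X$ jumps with positive probability, is countable. Each path has countably many jumps, so by independence and Fubini's theorem, almost surely no two $X_i$ jump at the same time outside $Q$. There $S_n$ differs from its one-sided limits by at most $2bn^{-1/2}$, whence

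$$
\operatorname{osc}_AS_n\le\operatorname{osc}_{A\cap Q}S_n+4bn^{-1/2}.
$$

Summing (A1) over the intervals now yields

$$
\limsup_n\Pr\big(\max_A\operatorname{osc}_AS_n>3\epsilon\big)\le\frac{3Kb^4(m+1)}{\epsilon^4m^2},
$$

which tends to zero as $m\to\infty$. ∎

The next lemma is a variant of the law of large numbers of Ranga Rao (1963), with the usual Glivenko–Cantelli proof.

**Lemma 2.** *Let $U_1,U_2,\dots$ be independent copies of a uniformly bounded process $U$ on $[0,\tau]$ whose paths have one-sided limits. Then $\|n^{-1}\sum_iU_i-EU\|\to0$ almost surely.*

*Proof.* Fix $\epsilon>0$. For each $t$, the oscillations of $U$ over $(t-a,t)$ and $(t,t+a)$ tend to zero as $a\downarrow0$. So do their expectations, by bounded convergence. By compactness, $[0,\tau]$ is covered by finitely many points and intervals $A$ with $E\operatorname{osc}_AU\le\epsilon$. For $t\in A$,

$$
n^{-1}\sum_iU_i(t)-EU(t)\le n^{-1}\sum_i\sup_AU_i-E\sup_AU+\epsilon .
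$$

The right side tends to $\epsilon$ almost surely. Apply the same bound to $-U$ and let $\epsilon\downarrow0$. ∎

### A.2 Proof of Theorem 1

Remainder terms in this proof are uniform in $t$. Let

$$
(L_nh)(t)=n^{-1}\sum_i\frac{r_i(t)\,h(Z_i,t)}{\pi_i(t)^2}
$$

be the sample version of $L$. Both maps are linear, with norm at most $\nu^{-2}$.

*Step 1: linearization.* By (C3), $\Delta_n$ converges weakly, so $\|\Delta_n\|=O_p(1)$. With (C1) and (C2)(ii), this gives

$$
\max_i\|1/\hat\pi_i-1/\pi_i\|=O_p(n^{-1/2}).
$$

We have $n^{1/2}(\hat p_G-p_G)=N_n/D_n$, where

$$
N_n=n^{-1/2}\sum_i\frac{r_i}{\hat\pi_i}
=S_n-n^{-1}\sum_i\frac{r_i\,\Delta_n(Z_i,\cdot)}{\pi_i\hat\pi_i}
=S_n-L_n\Delta_n+o_p(1)
$$

and

$$
D_n=n^{-1}\sum_i\frac{\delta_i}{\hat\pi_i}
=n^{-1}\sum_i\frac{\delta_i}{\pi_i}+o_p(1)=d+o_p(1).
\tag{A2}
$$

The last equality uses Lemma 2 and (2). Since $d\ge E\delta$, condition (C2)(i) bounds $d$ away from zero.

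*Step 2: replacing $L_n$ by $L$.* Fix $\epsilon>0$. The weak limit of $\Delta_n$ is tight, so finitely many open balls of radius $\epsilon/2$ contain it with probability above $1-\epsilon$. By the portmanteau theorem, the same is true of $\Delta_n$ for large $n$.

From each ball that contains a possible value of some $\Delta_n$, choose one such value. This gives nonrandom bounded functions $h_1,\dots,h_q$, with one-sided limits in $t$ by (P), such that

$$
\limsup_n\Pr\big(\min_k\|\Delta_n-h_k\|>\epsilon\big)\le\epsilon .
\tag{A3}
$$

Outside the event in (A3),

$$
\|(L_n-L)\Delta_n\|\le\max_k\|(L_n-L)h_k\|+2\epsilon/\nu^2 .
$$

The maximum tends to zero by Lemma 2. As $\epsilon$ is arbitrary, $(L_n-L)\Delta_n=o_p(1)$. By (C3) and the linearity and boundedness of $L$,

$$
N_n=S_n-L\Delta_n+o_p(1)=d\cdot n^{-1/2}\sum_i\phi_i+o_p(1).
\tag{A4}
$$

*Step 3: the limit.* The Gaussian limit in (C3) has bounded paths and hence bounded variances, so $\sup_{z,t}E\xi_1(z,t)^2<\infty$. Since $X$ is bounded and centered, Fubini's theorem and Jensen's inequality give

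$$
E\phi_1(t)=0,\qquad\sup_tE\phi_1(t)^2<\infty .
\tag{A5}
$$

The finite-dimensional distributions of $N_n$ therefore converge, by (A4) and the central limit theorem.

By Lemma 1, $S_n$ has small oscillations. So does $L\Delta_n$. Indeed, outside the event in (A3) it lies within $\epsilon/\nu^2$ of one of the bounded nonrandom functions $Lh_1,\dots,Lh_q$, and $[0,\tau]$ splits into finitely many sets on which each of these varies by at most $\epsilon$. Taking a common refinement of the two partitions shows that $N_n$ has small oscillations.

Thus $N_n$ converges weakly, and in particular $\|N_n\|=O_p(1)$. By (A2),

$$
n^{1/2}(\hat p_G-p_G)=N_n/d+o_p(1).
$$

Together with (A4), this gives (4), the stated Gaussian limit, and $\|\hat p_G-p_G\|=O_p(n^{-1/2})$. ∎

### A.3 Proof of Theorem 2

By (A5) and the central limit theorem, it suffices to show that

$$
n^{1/2}(\hat\mu_W-\mu_W)=n^{-1/2}\sum_i\tau^{-1}\int_0^\tau\phi_i(t)\,dt+o_p(1).
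\tag{A6}
$$

Under (P), this follows by integrating (4).

Without (P), measure functions of $t$ in the norm $\|\cdot\|_2$ of $L^2(dt/\tau)$. Every uniformly bounded process satisfies

$$
E\Big\|n^{-1}\sum_iU_i-EU\Big\|_2^2=O(1/n).
$$

With this in place of Lemma 2, Steps 1 and 2 give (A2) and (A4) in $\|\cdot\|_2$. Statement (A5) did not use (P), so $\|N_n\|_2=O_p(1)$.

With probability tending to one, $0<\hat\pi_i\le2$ for all $i$ and $t$, and then $D_n\ge(2n)^{-1}\sum_i\delta_i$. Lemma 2 applies to the step function $\delta$, so (C2)(i) gives $\|1/D_n\|=O_p(1)$. By the Cauchy–Schwarz inequality,

$$
\frac1\tau\int_0^\tau\left|\frac{N_n}{D_n}-\frac{N_n}d\right|dt
\le\|N_n\|_2\,\|D_n-d\|_2\,\|1/(dD_n)\|=o_p(1).
$$

Dividing (A4) by $d$ and integrating now gives (A6). ∎

## Appendix B. Why the Two Conventions Are Needed

These examples play no part in the proofs. In both, $\tau=1$, the processes $Y,Z,\delta^*$ are constant in time, and $\mathcal H(t)=\sigma(Z)$. Also $C\in\{0,2\}$, $Y$ takes two values, and $J=I(Y\in G)$ is a fair coin independent of $(Z,C)$. We set $\Psi_\theta(z,0)=1$ and consider $t>0$.

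**B.1 The meaning of (M1) and (M2).** Let $Z$ equal $1/3$ with probability $2/3$ and $2/3$ otherwise. Let $\Pr(C=2\mid Z)=Z$, and use the known weights $\pi=Z$. When $C=2$, set $\delta^*=1$ exactly if $(J,Z)$ is $(1,1/3)$ or $(0,2/3)$. When $C=0$, let $\delta^*$ be an independent fair coin.

Given $C=2$, the two values of $Z$ are equally likely, so $\delta^*$ is independent of $(C,Y)$. Conditions (M2) and (C1)–(C3) also hold. Yet

$$
\hat p_G(t)\to_p\frac{3}{3+3/2}=\frac23\ne\frac12=p_G(t).
$$

So (M1) cannot be read as ignoring the history altogether.

**B.2 The path convention.** Let $\delta^*=1$, let $Z$ be uniform on $(0,1)$, and let $C$ be uniform on $\{0,2\}$ and independent of $Z$. Let $a(z,t)$ be the $\lceil1/t\rceil$th binary digit after the point of $|z(0)|$. Take

$$
\Psi_\theta(z,t)=\frac1{2+\theta a(z,t)},\qquad\theta_0=0,\qquad\hat\theta=n^{-1}\sum_i(C_i-1).
$$

Then (M1), (M2), (1) and (C1)–(C3) hold, with the finite class $\xi(z,t,O)=-a(z,t)(C-1)/4$. Only (P) fails. Here $D_n\to_p1$ uniformly, $r_i=I(C_i=2)(J_i-1/2)$, and

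$$
N_n(t)=2n^{-1/2}\sum_ir_i+n^{1/2}\hat\theta\cdot n^{-1}\sum_ir_i\,a(Z_i,t).
$$

For fixed $t$ the second term is $o_p(1)$, so any tight weak limit of $N_n$ would be constant on $(0,1]$. But almost surely every pattern in $\{0,1\}^n$ occurs as $(a(Z_i,t))_{i\le n}$ for some $t$. Hence

$$
\operatorname{osc}_{(0,1]}N_n=|n^{1/2}\hat\theta|\cdot n^{-1}\sum_i|r_i|\to_d\tfrac14|N(0,1)| .
$$

Therefore neither $N_n$ nor $n^{1/2}(\hat p_G-p_G)$ converges weakly.

## References

Bielecki, T. R. and Rutkowski, M. (2002). *Credit Risk: Modeling, Valuation and Hedging*. Springer.

Hahn, M. G. (1978). Central limit theorems in $D[0,1]$. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **44**, 89–101.

Ofner, M., Hörmann, S., Kraus, D. and Liebl, D. (2025). Testing the missing completely at random assumption for functional data. arXiv:2505.08721.

Ranga Rao, R. (1963). The law of large numbers for $D[0,1]$-valued random variables. *Theory of Probability and Its Applications* **8**, 70–74.

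Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions. *IMS Lecture Notes–Monograph Series* **55**, 234–252.

Yu, Q., Umpierrez, G. E. and Peng, L. (2024). Time-in-range analyses of functional data subject to missing with applications to inpatient continuous glucose monitoring. arXiv:2410.03091.

Yu, Q., Umpierrez, G. E. and Peng, L. (2026). Prediction of time-in-range from time-series data with missingness: an application to inpatient continuous glucose monitoring. arXiv:2612.19365.
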